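\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bbm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\IND}{\mathbbm{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf The Price of Calibration for General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Once a class of functions is given, the only choice left in empirical risk minimization (ERM) is that of the loss. Let $F$ be a convex class on a probability space $(\Omega,\mu)$, let $X$ have distribution $\mu$, and let $Y$ be an unknown target. From $N$ independent copies of $(X,Y)$, ERM produces a minimizer $\hat f\in F$ of $\sum_{i=1}^N\ell(f(X_i)-Y_i)$. One hopes that $\hat f$ is close in $L_2(\mu)$ to a minimizer $f^*\in F$ of the risk $\E\ell(f(X)-Y)$. We call $\xi=f^*(X)-Y$ the {\it noise} and $\|\xi\|_{L_2}$ the {\it noise level}.

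\begin{Definition}
A loss is an even, convex function $\ell:\R\to\R$ whose only zero is at the origin. No smoothness is required, and $\ell'$ denotes the right derivative.
\end{Definition}

To compare losses one needs a setting in which they all aim at the same $f^*$. In the {\it gaussian model}, $X$ is a standard gaussian vector in $\R^n$, $F=\{\inr{t,\cdot}:t\in T\}$ for a closed, convex $T\subset\R^n$, and
$$
Y=\inr{t^*,X}+W,
$$
where $t^*\in T$ and $W\in L_2$ is symmetric and independent of $X$. The variable $W$ may be heavy-tailed. Here $t^*$ minimizes the risk of every loss, and we write $\hat t$ for the output of ERM.

One of the main conclusions of Mendelson's article \cite{Men} is that a well-chosen loss removes the effect of outliers. For a subgaussian class, ERM with the Huber loss of parameter $\gamma\sim\max\{\|\xi\|_{L_2},r_Q\}$ satisfies the error estimate known for gaussian noise; $r_Q$ is a parameter of the class that controls noise-free problems. In particular, in the gaussian model with $T=\R^n$ and $N\gtrsim n+\log(1/\delta)$, with probability at least $1-\delta$,
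\begin{equation}\label{eq:benchmark}
\|\hat t-t^*\|_2\lesssim\|W\|_{L_2}\sqrt{\frac{n+\log(1/\delta)}{N}}.
\end{equation}
This will be our benchmark. Its drawback is that the loss must be {\it calibrated}: the noise level has to be known up to a constant factor. The estimates in \cite{Men} for two uncalibrated losses, the squared and the logistic, are weaker. However, they are upper bounds for particular losses, and do not tell us whether calibration is necessary.

\begin{Problem}\label{prob}
Suppose that all one knows about the noise level is that it belongs to $[1,R]$, for some $1\le R\le\infty$. The loss may depend on $R$, $N$, $\delta$ and the class, but is fixed before the sample is seen. How small can the error of ERM be, relative to the true noise level?
\end{Problem}
The left endpoint $1$ is only a choice of units. Problem \ref{prob} cannot be resolved within the Huber family, $\ell'(x)=\min\{x,\gamma\}$ for $x\ge0$.

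\begin{Example}\label{ex}
Let $T=\R$, $R=20N$ and $\delta=N^{-2}$, with $N$ large. Put $S(h)=\sum_i\ell(W_i-hX_i)$ for the Huber loss of parameter $\gamma$, and set $\sigma=\|W\|_{L_2}$.
\begin{description}
\item{$\bullet$} If $\gamma\le10N$, let $W=\pm20N$. With probability at least $1/2$ one has $\max_i|X_i|\le2\sqrt{\log N}$. Then $S$ is affine and almost surely nonconstant for $|h|\le\sigma/(4\sqrt{\log N})$, so the error is at least $\sigma/(4\sqrt{\log N})$.
\item{$\bullet$} If $\gamma>10N$, let $W=\pm10N$ with probability $1/(200N^2)$ each and $W=0$ otherwise, so that $\sigma=1$. With probability $\gtrsim1/N$, exactly one $W_j$ is nonzero, $W_j>0$, $1\le X_j\le2$ and $\sum_{i\ne j}X_i^2\le2N$. Then $S'(1)\le-(10N-2)+2N<0$, and the error exceeds $\sigma$.
\end{description}
Thus every Huber loss has a relative error $\gtrsim1/\sqrt{\log N}$, while the benchmark is $\sqrt{(\log N)/N}$.
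\end{Example}

We solve Problem \ref{prob} by proving a lower bound that holds for every loss and constructing a loss that matches it. Not knowing the noise level amounts to multiplying it by an explicit factor, and that factor does not depend on the class.

\subsection{The parameter that governs the price}
Throughout, $u=\log(1/\delta)$ and $1\le u\le N$.

\begin{Definition}\label{def:K}
Set
$$
\Lambda=\min\{\log R,u\},\qquad M=e+\frac{N\Lambda}{u},\qquad K=1+\frac{\Lambda}{\log M}.
$$
For $0<\alpha\le1$ and $0<\gamma\le\infty$, let
$$
\ell_{\alpha,\gamma}(t)=\int_0^{|t|}\min\{x,\gamma\}^\alpha\,dx.
$$
\end{Definition}
The Huber loss is $\ell_{1,\gamma}$. The right choice for Problem \ref{prob} is $\alpha=1/(8K)$ and $\gamma\sim R$. When $R=\infty$ this is a multiple of $|t|^{1+\alpha}$, and by homogeneity it serves every positive noise level.

We begin with linear regression. In the gaussian model with $T=\R^n$, let ${\cal E}(\ell)$ be the infimum of all $\eps$ such that
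$$
Pr\left(\|\hat t-t^*\|_2\le\eps\|W\|_{L_2}\right)\ge1-\delta
$$
for every $t^*$ and every $W$ with $1\le\|W\|_{L_2}\le R$.

\begin{Theorem}\label{thm:linear}
For suitable absolute constants $c_0$ and $c_1$, if $u\ge c_0$ and $n+u\le c_1N$, then for every $1\le R\le\infty$,
$$
\inf_\ell{\cal E}(\ell)\sim\min\left\{K\sqrt{\frac{n+u}{N}},\ \log^{-1/2}\Bigl(\frac{N}{n+u}\Bigr)\right\}.
$$
The infimum is over all losses. The first term is attained by $\ell_{\alpha,\gamma}$ with $\alpha=1/(8K)$ and $\gamma\sim R$, and the second by $|t|$.
\end{Theorem}

The theorem has both negative and positive consequences.
\begin{description}
\item{$\bullet$} {\it There is no universal loss.} If $R=\infty$, the first term is equivalent to
$$
\left(1+\frac{\log(1/\delta)}{\log N}\right)\sqrt{\frac{n+\log(1/\delta)}{N}}.
$$
For example, when $\delta=e^{-n}$ and $n^3\le N\le e^n$, a calibrated loss has a relative error of order $\sqrt{n/N}$, whereas the best uncalibrated one has $n^{3/2}/(\sqrt N\log N)$.
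\item{$\bullet$} {\it Far less calibration is needed than in} \cite{Men}. If $1/\delta$ is polynomial in $N$ then $K\sim1$, and \eqref{eq:benchmark} holds with no information on the noise level. In Example \ref{ex} one may use $|t|^{25/24}$. Also, $K\sim1$ whenever $R$ is polynomial in $N$ and $u\le N^{0.99}$.
\item{$\bullet$} {\it The largest price for a given range is $\log R/\log\log R$.} One always has $K\le1+\log R/\log(e+\log R)$, and our upper bounds remain true if $K$ is replaced by a larger number. Hence a single loss pays at most that factor for all $N$ and $\delta$. For large $R$ no loss pays less, as one sees by taking $n\le u=N/\log^4R$ and $N\ge\log^5R$.
\end{description}

The same factor appears for an arbitrary convex set. A two-sided statement calls for the true error of a gaussian problem, rather than an upper bound on it. Let $G$ be a standard gaussian vector in $\R^n$ and let $\Pi_T$ be the metric projection onto $T$.

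\begin{Definition}\label{def:fixed}
For $t\in T$ put $w_t(r)=\E\sup_{h\in(T-t)\cap rB_2^n}\inr{G,h}$. For $s>0$ and a small absolute constant $\zeta$, set
$$
r_Q(t)=\inf\{r>0:w_t(r)\le\zeta r\sqrt N\},
$$
$$
\rho_t(s)=\mathop{\rm argmax}_{r\ge0}\Bigl(\frac{s\,w_t(r)}{\sqrt N}-\frac{r^2}{2}\Bigr),\qquad r_G(t,s)=\max\Bigl\{\rho_t(s),\,s\sqrt{\frac uN}\Bigr\}.
$$
\end{Definition}
The parameter $\rho_t$ is due to Chatterjee \cite{Cha}. It describes the error of least squares when $t$ is observed through gaussian noise: by \cite[Theorem 1.1]{Cha},
\begin{equation}\label{eq:chatterjee}
Pr\left(\Bigl|\,\|\Pi_{T-t}(sG/\sqrt N)\|_2-\rho_t(s)\Bigr|\ge\frac{\rho_t(s)}2\right)\le3\exp\Bigl(-\frac{N\rho_t^2(s)}{1152s^2}\Bigr).
\end{equation}
It never exceeds the gaussian multiplier fixed point $\inf\{r>0:w_t(r)\le r^2\sqrt N/(2s)\}$, of the type used in \cite{LM,Men}.

\begin{Theorem}\label{thm:general}
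One can choose absolute constants $\zeta,c_0,\dots,c_5$ so that, in the gaussian model with $c_0\le u\le c_1N$, both of the following are true.
\begin{description}
\item{1.} Let $\ell=\ell_{\alpha,\gamma}$ with $\alpha=1/(8K)$ and $\gamma=c_2R$. For every $n$, $T$, $t^*$ and every $W$ with $\sigma=\|W\|_{L_2}\in[1,R]$, with probability at least $1-\delta$,
$$
\|\hat t-t^*\|_2\le c_3\max\{r_Q(t^*),\,r_G(t^*,K\sigma)\}.
$$
\item{2.} Let $K\ge c_4$ and let $\ell$ be any loss. There is a symmetric $W$ that depends only on $\ell,N,\delta,R$, takes at most three values, satisfies $\sigma=\|W\|_{L_2}\in[1,R]$, and has the following property. For every $n$, $T$ and $t\in T$, if $r^*=r_G(t,K\sigma)$ satisfies
\begin{equation}\label{eq:range}
c_4r_Q(t)\le r^*\le\min\bigl\{{\rm diam}(T),\ \sigma/\sqrt{\log K}\bigr\},
\end{equation}
then for some $t^*\in T$ with $\|t^*-t\|_2\le r^*$,
$$
Pr\left(\|\hat t-t^*\|_2\ge c_5r^*\right)>\delta.
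$$
If $r^*=\rho_t(K\sigma)$, one may take $t^*=t$.
\end{description}
\end{Theorem}
The left side of \eqref{eq:range} places the problem in the high-noise regime. Some restriction like the right side is necessary, in view of the second term in Theorem \ref{thm:linear}. When $K<c_4$, Part 1 shows that there is no price to pay.

The loss in Part 1 does not depend on the class, so calibration to $r_Q$ can be dropped entirely. Theorem \ref{thm:subgaussian} extends the upper bound, in terms of the usual fixed points, to any convex subgaussian class and to noise that is neither symmetric nor independent of $X$.

\subsection{Earlier work and preliminary remarks}
The dependence of a robust loss on an unknown scale was already addressed by Huber \cite{Hub}, and regression with $|t|^p$, $1<p<2$, is an old scale-free compromise \cite{For}. Non-asymptotic estimates for tuned losses were developed after \cite{Men} in, for example, \cite{CLL,SZF}. Another line of work lets the data choose the scale, by Lepski's method \cite{Loh} or through a pivotal criterion \cite{MNW}. Such procedures are not ERM with a fixed loss, and our lower bound does not apply to them. It identifies when one is forced to leave that framework.

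The closest negative results we know of concern all convex losses in other models: adversarial contamination \cite{CKMY} and exact recovery in planted regression \cite{CS}. In particular, the qualitative idea that a convex loss is either sensitive to outliers or too similar to $|t|$ appears in \cite{CKMY}. The lower bounds on ERM in \cite{CLL} come from heavy tails or contamination in the design. We are not aware of an earlier lower bound for Problem \ref{prob}, or of a fixed loss that was known to attain the rates above.

The origin of $K$ is easiest to see when $R=\infty$. To lose at most a factor $K$ against the noise $\pm a$, a loss should satisfy $a\ell''(a)/\ell'(a)\gtrsim1/K$. If that holds at every scale, $\ell'$ grows like a power $x^{c/K}$, and one outlier of size $N^{CK}$ outweighs the rest of the sample. A noise of variance one can produce such an outlier with probability $N^{-C'K}$, which forces $K\gtrsim u/\log N$. The proof must also deal with irregular losses, with many outliers acting together, and with arbitrary convex constraints.

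Our upper bounds start from the decomposition of the excess loss into multiplier and quadratic components, and from the small-ball estimate, both taken from \cite{Men}. To reach $\rho_t$ we use the convex gaussian min-max theorem \cite{Gor,TOH}, whose application to $M$-estimators was developed in \cite{TAH}.

\subsection{Some notation}
The letters $c,C,c_1,\dots$ stand for positive constants that may differ between appearances. They, and the constants implicit in $\lesssim$ and $\sim$, are absolute unless a dependence is indicated. We write $P_N$ for the empirical mean, $g$ for a standard gaussian variable, $B_2^n$ for the Euclidean unit ball and $D$ for the unit ball of $L_2(\mu)$. A class $F$ is $L$-subgaussian if $\|f-h\|_{\psi_2}\le L\|f-h\|_{L_2}$ for all $f,h\in F\cup\{0\}$. As in \cite{Men}, we assume that minimizers exist and ignore questions of measurability. All the results hold however ties are broken.

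\subsection{The organization of the article}
Section \ref{sec:scheme} reduces the lower bound to an inequality that does not involve the class, and Section \ref{sec:lower} constructs, for any loss, a noise that satisfies it. Section \ref{sec:upper} contains the upper bound for subgaussian classes. Theorems \ref{thm:general} and \ref{thm:linear} are proved in Section \ref{sec:main}.

\section{The general scheme -- comparison with a projection}\label{sec:scheme}
In this section and the next we work in the gaussian model. Put $H=T-t^*$ and $w=w_{t^*}$, so that $\hat t-t^*$ minimizes
$$
S(h)=\sum_{i=1}^N\ell(W_i-\inr{X_i,h})
$$
in $H$. To show that $\|\hat t-t^*\|_2>r/2$, it is enough to find one point of $H$ at which $S$ is smaller than everywhere in $H\cap(r/2)B_2^n$. The metric projection supplies that point.

\begin{Lemma}\label{lem:test}
Let $x\in\R^n$ and $r,s>0$ satisfy $\|\Pi_H(sx)\|_2\ge r$. Then there is $h_0\in H$ with $\|h_0\|_2=r$ and
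$$
\inr{x,h_0-h}\ge\frac{r^2}{2s}\qquad\mbox{for every }h\in H\cap(r/2)B_2^n.
$$
\end{Lemma}
\proof Since $\Pi_H$ is continuous and $\Pi_H(0)=0$, there is a smallest $s'\in(0,s]$ for which $h_0=\Pi_H(s'x)$ has norm $r$. For $h\in H$ one has $\inr{s'x-h_0,h-h_0}\le0$. If also $\|h\|_2\le r/2$, then $s'\inr{x,h_0-h}\ge\inr{h_0,h_0-h}\ge r^2/2$.
\endproof

\begin{Lemma}\label{lem:scheme}
Let $r,s>0$ with $w(r)\le r\sqrt N$. Fix a realization of $(W_i)_{i=1}^N$ in which $|W_i|=a$ on a set $I$ of cardinality $m\ge1$ and $W_i=0$ elsewhere. Assume that $a\ge2r\sqrt{N/m}$ and put $\Delta=r^2/(2s\sqrt m)$.

Suppose that for every $0\le\tau\le2r\sqrt{N/m}$, and every centred gaussian vector $(z_i)_{i=1}^N$ with $\E z_i^2\le1$ and $\sum_{i\in I}z_i=0$, the inequality
\begin{equation}\label{eq:key}
\sum_{i\in I}\ell(a-\tau-rz_i)+\sum_{i\notin I}\ell(rz_i)<m\,\ell(a-\tau+\Delta)
\end{equation}
holds with probability at least $1/2$. Then, conditionally on $(W_i)_{i=1}^N$,
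$$
Pr\left(\|\hat t-t^*\|_2>r/2\right)\ge\frac12\left(Pr(\|\Pi_H(sG)\|_2\ge r)-e^{-N/2}\right).
$$
\end{Lemma}
\proof As $\ell$ is even and $X$ is symmetric, we may assume that $W_i=a$ on $I$. Set $G=m^{-1/2}\sum_{i\in I}X_i$. Let $X_i'=X_i-G/\sqrt m$ for $i\in I$ and $X_i'=X_i$ otherwise. Then $G$ is a standard gaussian vector, independent of $(X_i')_{i=1}^N$. By gaussian concentration, the event
$$
\|\Pi_H(sG)\|_2\ge r\quad\mbox{and}\quad\sup_{h\in H\cap rB_2^n}\inr{G,h}\le2r\sqrt N
$$
has probability at least $Pr(\|\Pi_H(sG)\|_2\ge r)-e^{-N/2}$. Condition on a value of $G$ in this event, take $h_0$ from Lemma \ref{lem:test}, and put
$$
\tau=\inr{G,h_0}/\sqrt m,\qquad z_i=\inr{X_i',h_0}/r.
$$
These satisfy the conditions in the statement, and the left side of \eqref{eq:key} is $S(h_0)$. If $h\in H\cap(r/2)B_2^n$ then $\inr{G,h}/\sqrt m\le\tau-\Delta$. Using Jensen's inequality, and then the monotonicity of $\ell$ on $\R_+$,
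$$
S(h)\ge m\,\ell\bigl(a-\inr{G,h}/\sqrt m\bigr)\ge m\,\ell(a-\tau+\Delta).
$$
Hence, when \eqref{eq:key} holds, no such $h$ is a minimizer.
\endproof

\section{A lower bound for an arbitrary loss}\label{sec:lower}
Both of our lower bounds are consequences of the following comparison.

\begin{Theorem}\label{thm:comparison}
There are absolute constants $0<\kappa_1,\kappa_2\le1/8$ with this property. For every loss $\ell$ and every $N,\delta,R$, there is a symmetric $W$ with at most three values and $\sigma=\|W\|_{L_2}\in[1,R]$, such that for all $n$, $T$ and $t^*$, if
$$
1\le\lambda\le\kappa_1K,\qquad w(r)\le r\sqrt N,\qquad\sigma\sqrt{\frac uN}\le r\le\frac{\kappa_2\sigma}{\sqrt{\log(e\lambda)}},
$$
then
$$
Pr\left(\|\hat t-t^*\|_2>r/2\right)\ge e^{-u/4}\left(Pr\bigl(\|\Pi_H(\lambda\sigma G/\sqrt N)\|_2\ge r\bigr)-e^{-N/2}\right).
$$
\end{Theorem}

The statement is empty unless $K\ge1/\kappa_1$. By decreasing $\kappa_1$ we may therefore assume, for the rest of the section, that $K$ exceeds any absolute constant we need. Definition \ref{def:K} then gives
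\begin{equation}\label{eq:basic}
M\ge e+\Lambda\ge K,\qquad u\ge\Lambda=(K-1)\log M,\qquad N\le Mu.
\end{equation}
In particular, $M$ and $u$ are large as well.

\subsection{Flat and steep losses}
Set
$$
A=e^{\Lambda/100}=M^{(K-1)/100}\ge M^5,\qquad q=\sqrt{2\log(20N)}.
$$
For $(z_i)$ as in Lemma \ref{lem:scheme}, the event ${\cal B}=\{\max_i|z_i|\le q\}$ has probability at least $9/10$.

On $(0,\infty)$ the function $\ell'$ is positive, nondecreasing and right-continuous, hence upper semicontinuous. Let $b$ maximize $\ell'(x)/x$ in $[A^3,A^3q]$, and put $d=b/A^3\in[1,q]$ and $\beta=\ell'(b)/d$. By maximality and monotonicity,
\begin{equation}\label{eq:envelope}
\ell'(x)\le\beta\max\{1,x/A^3\}\qquad\mbox{for }0\le x\le A^3q.
\end{equation}

\begin{Definition}
The loss is flat if $\beta\le M^5\ell'(A)$, and steep otherwise.
\end{Definition}

A flat loss is almost linear around some admissible noise level.

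\begin{Lemma}\label{lem:flat}
If $\ell$ is flat, there is $a\in[1,A^2]$ for which ${\cal Q}(v)=\ell(a-v)-\ell(a)+\ell'(a)v$ satisfies
$$
0\le{\cal Q}(v)\lesssim\frac{\ell'(a)}a\,v^2\Bigl(\frac1K+\IND_{\{|v|>a/2\}}\Bigr)\qquad\mbox{whenever }a+|v|\le A^3q.
$$
\end{Lemma}
\proof Let $\varphi(y)=\log\ell'(e^y)$ and let $\nu$ be its Stieltjes measure, restricted to $(\log A,3\log A]$. By \eqref{eq:envelope} and flatness, $\nu$ has mass at most $5\log M$. Put $\theta=120\log M/\log A$; thus $\theta\sim1/K$ and $\theta\le1$.

By the weak-type Hardy--Littlewood inequality, the points $y$ for which $\nu([y-x,y+x])>\theta x$ for some $x>0$ form a set of measure at most $30\log M/\theta=(\log A)/4$. Choose $y_0\in[1+\log A,2\log A]$ outside that set and let $a=e^{y_0}$. Then
\begin{equation}\label{eq:slow}
\left|\log\frac{\ell'(x)}{\ell'(a)}\right|\le\theta\left|\log\frac xa\right|\qquad\mbox{for }A\le x\le A^3.
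\end{equation}
If $|v|\le a/2$, \eqref{eq:slow} gives $|\ell'(a+v)-\ell'(a)|\le4\theta\ell'(a)|v|/a$. Integrating, ${\cal Q}(v)\le2\theta\ell'(a)v^2/a$ in that range.

Next, $\ell'(x)\le\ell'(a)x/a$ for $a\le x\le A^3q$. Up to $A^3$ this follows from \eqref{eq:slow}. Beyond $A^3$, \eqref{eq:envelope} and flatness give $\ell'(x)\le M^5\ell'(A)x/A^3\le\ell'(a)x/A^2$. Therefore, if $|v|>a/2$,
$$
{\cal Q}(v)\le|v|\ell'(a+|v|)+|v|\ell'(a)\le\ell'(a)|v|\Bigl(2+\frac{|v|}a\Bigr)\le5\ell'(a)\frac{v^2}a.
$$
Finally, ${\cal Q}\ge0$ by convexity.
\endproof

\subsection{Proof of Theorem \ref{thm:comparison}}
In both cases we apply Lemma \ref{lem:scheme} with $s=\lambda\sigma/\sqrt N$.

\medskip\noindent{\bf A flat loss.} Take $a$ from Lemma \ref{lem:flat} and let $W=\pm a$. Then $\sigma=a\in[1,R]$, $m=N$, $r\le a/8$, $\tau\le2r$ and $\Delta=r^2/(2\lambda a)$. Put $v_i=\tau+rz_i$. Because $\sum_iz_i=0$, the left side of \eqref{eq:key} equals
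$$
N\ell(a)-N\ell'(a)\tau+\sum_{i=1}^N{\cal Q}(v_i),
$$
while by convexity the right side is at least $N\ell(a)-N\ell'(a)\tau+N\ell'(a)\Delta$. It suffices to have $\sum_i{\cal Q}(v_i)<N\ell'(a)\Delta$.

On ${\cal B}$ one has $a+|v_i|\le2aq\le A^3q$. Moreover, $\E v_i^4\lesssim r^4$, and $|v_i|>a/2$ implies that $|z_i|>a/(4r)$. By Lemma \ref{lem:flat} and the Cauchy--Schwarz inequality,
$$
\E\,\IND_{\cal B}\sum_{i=1}^N{\cal Q}(v_i)\le CN\ell'(a)\frac{r^2}a\left(\frac1K+\exp\Bigl(-\frac{a^2}{64r^2}\Bigr)\right).
$$
The last factor is at most $\kappa_1/\lambda+(e\lambda)^{-1/(64\kappa_2^2)}$. For small enough $\kappa_1$ and $\kappa_2$, the expectation is thus at most $N\ell'(a)\Delta/10$. By Markov's inequality \eqref{eq:key} holds with probability at least $4/5$, and the claim follows since $1/2\ge e^{-u/4}$.

\medskip\noindent{\bf A steep loss.} Let $a=2b$. Let $W=\pm a$ with probability $1/(2a^2)$ each, and $W=0$ otherwise. Then $\sigma=1$ and $r\le1$. Set
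$$
m=\max\left\{1,\left\lfloor\frac u{M^4d^2}\right\rfloor\right\}.
$$
We have $m\ge u/(2M^4d^2)$, and by \eqref{eq:basic},
\begin{equation}\label{eq:Nm}
N/m\le2M^5d^2\le b^2/4.
\end{equation}

We first estimate the probability that exactly $m$ of the $W_i$ are nonzero. It is at least $a^{-2m}\exp(-2N/a^2)$, and so, by \eqref{eq:Nm}, at least $\exp(-m(2\log a+1))$. Observe that
$$
2\log a+1\le3+0.06\Lambda+2\log d.
$$
If $m>1$, this is at most $3Md$, and $m(2\log a+1)\le3u/M^3\le u/8$. If $m=1$, note that $\log N\le2u$ by \eqref{eq:basic}. Hence $2\log d\le\log(6+4u)$, and again $2\log a+1\le u/8$ because $u$ is large. In either case the probability is at least $e^{-u/8}\ge2e^{-u/4}$.

It remains to verify \eqref{eq:key} for this $m$. By \eqref{eq:Nm}, $\tau\le2r\sqrt{N/m}\le b$, so $y=a-\tau$ lies in $[b,2b]$. Since $r\sqrt N\ge\sqrt u$ and $2\lambda\le M$,
$$
\Delta=\frac{r^2\sqrt N}{2\lambda\sqrt m}\ge\frac rM\sqrt{\frac um}.
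$$
Put $\Gamma=m\ell'(b)\Delta/2$ and recall that $\ell'(b)=\beta d$. The bounds on $m$, together with $u\ge N/M$, show that
\begin{equation}\label{eq:gain}
\Gamma\ge\frac{\beta rN}{4M^4},\qquad\mbox{and}\qquad\Delta\ge rMd\ \mbox{ if }m>1.
\end{equation}
The right side of \eqref{eq:key} is at least $m\ell(y+\Delta/2)+\Gamma$. For $i\in I$,
$$
\ell(y-rz_i)\le\ell(y+\Delta/2)+E_i,\qquad E_i=r|z_i|\,\ell'(2b+|z_i|)\IND_{\{|z_i|>\Delta/(2r)\}}.
$$
Thus \eqref{eq:key} holds provided that $\sum_{i\in I}E_i+\sum_{i\notin I}\ell(rz_i)<\Gamma$.

Consider the first sum. If $m=1$ it vanishes, because then $z_i=0$ on $I$. If $m>1$ and $Md\ge2q$, it vanishes on ${\cal B}$, by \eqref{eq:gain}. In the remaining case $2b+q\le A^3q$, and \eqref{eq:envelope} gives $\ell'(2b+|z_i|)\le\ell'(b)(2+|z_i|)$ on ${\cal B}$. In that case $\E\IND_{\cal B}\sum_{i\in I}E_i\le3mr\ell'(b)\le6\Gamma/M$. So in all cases,
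$$
\E\,\IND_{\cal B}\sum_{i\in I}E_i\le6\Gamma/M.
$$

For the second sum, steepness gives $\ell'(x)\le\beta/M^5$ when $x\le A$, and \eqref{eq:envelope} gives $\ell'(x)\le\beta x/A\le\beta x/M^5$ when $A<x\le q$. As $\ell(rz_i)\le r|z_i|\ell'(|z_i|)$,
$$
\E\,\IND_{\cal B}\sum_{i\notin I}\ell(rz_i)\le\frac{2\beta rN}{M^5}\le\frac{8\Gamma}M.
$$
Since $14/M\le1/10$, Markov's inequality shows that \eqref{eq:key} holds with probability at least $4/5$. Lemma \ref{lem:scheme} completes the proof.
\endproof

\section{Error estimates for the optimal loss}\label{sec:upper}
We return to a general convex, $L$-subgaussian class $F$. Let $H=F-f^*$, and let $w(r)=\E\sup_{h\in H\cap rD}G_h$ for the canonical gaussian process on $L_2(\mu)$. Since $H$ is convex and contains $0$, $w(r)/r$ is nonincreasing. Write ${\cal L}_h=\ell(\xi+h(X))-\ell(\xi)$. If $P_N{\cal L}_h>0$ for all $h\in H$ of norm $r$, convexity implies that $\|\hat f-f^*\|_{L_2}<r$.

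\begin{Theorem}\label{thm:subgaussian}
Given $L$, one can choose $\zeta,c_0,\dots,c_3$, depending only on $L$, as follows. Let $c_0\le u\le c_1N$, and let $\ell=\ell_{\alpha,\gamma}$ with $\alpha=1/(8K)$ and $\gamma=c_2R$. Let $F$ be convex and $L$-subgaussian, and let $Y$ be any target with $\|\xi\|_{L_2}\le\sigma$ for a finite $\sigma\in[1,R]$. If $r>0$ satisfies
$$
w(r)\le\zeta r\sqrt N\qquad\mbox{and}\qquad w(r)+r\sqrt u\le c_3\frac{r^2\sqrt N}{K\sigma},
$$
then $\|\hat f-f^*\|_{L_2}\le r$ with probability at least $1-\delta$.
\end{Theorem}

Call an event {\it likely} if its complement has probability at most $C\delta^2$. Taking $c_1$ small makes every event of probability $1-Ce^{-c(L)N}$ used below likely. Taking $c_0$ large ensures that the finitely many likely events we need hold together with probability at least $1-\delta$.

\subsection{Some facts on subgaussian classes}
We use three known results.
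\begin{description}
\item{(F1)} There are $\zeta,\kappa,\eps,c\in(0,1)$, depending only on $L$, such that if $w(r)\le\zeta r\sqrt N$, then with probability at least $1-4e^{-cN}$ two things hold: $P_Nh^2\le4r^2$ for all $h\in H\cap rD$, and $|\{i:|h(X_i)|\ge\kappa r\}|\ge\eps N$ for all $h\in H$ of norm $r$.

The first is \cite[Theorem 2.5]{LM}. The second is \cite[Theorem 4.3]{Men}, whose hypotheses follow from the Paley--Zygmund inequality and (F2). We may take $\zeta\le1/100$.
\item{(F2)} If $Z_0=0$ and $\|Z_h-Z_{h'}\|_{\psi_2}\le B\|h-h'\|_{L_2}$ on $H\cap rD$, then with probability at least $1-2e^{-x^2}$,
$$
\sup_{h\in H\cap rD}|Z_h|\lesssim B(w(r)+xr).
$$
This is generic chaining combined with the majorizing measures theorem \cite[Chapter 2]{Tal}.
\item{(F3)} Let $(\eps_i)$ be independent random signs, independent of the sample. If every $v$ in a class satisfies $\E v^2\le Nx^2/8$, then by \cite[Lemma 2.3.7]{VW},
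$$
Pr\Bigl(\sup_v|P_Nv-\E v|>x\Bigr)\le4Pr\Bigl(\sup_v\Bigl|\frac1N\sum_{i=1}^N\eps_iv(X_i,Y_i)\Bigr|>\frac x4\Bigr).
$$
\end{description}

Set $\eta=(\eps\kappa/20)^2$ and $c_2=4/\eta$. Because $\ell_{\alpha,\gamma}(xt)=x^{1+\alpha}\ell_{\alpha,\gamma/x}(t)$ for $x>0$, we may divide $F$, $Y$ and $r$ by $\sigma/\eta$, and assume that
\begin{equation}\label{eq:normal}
\|\xi\|_{L_2}\le\sigma=\eta\qquad\mbox{and}\qquad4\le\gamma\le4R.
\end{equation}
Then $\ell$ is strongly convex on $[-4,4]$ with constant $\alpha/4$. Also, if $J=\{i:|\xi_i|>1\}$, Chernoff's inequality shows that the event $|J|\le2\eta^2N$ is likely. Note that $2\eta^2\le\eps/100$.

\subsection{The multiplier component}
The next lemma is the only step of the upper bounds in which the definition of $K$ is used. It holds for every $\alpha\le1/(8K)$, which is why $K$ may be replaced by any larger number.

\begin{Lemma}\label{lem:fourth}
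The event $\Omega_0=\{\sum_{i=1}^N\ell'(\xi_i)^4\le8N\}$ has probability at least $1-2\delta^2$.
\end{Lemma}
\proof Let $U=\log\max\{1,|\xi|\}$, so that $\E e^{2U}\le2$. Put
$$
U_0=2K\log M=2(\log M+\Lambda),\qquad Z=\exp\Bigl(\frac{\min\{U,U_0\}}{2K}\Bigr).
$$
If $\Lambda=\log R$ then $\log\gamma\le U_0$. If $\Lambda=u$ then $M>N$, and $Pr(\max_{1\le i\le N}U_i>U_0)\le Ne^{-2U_0}\le\delta^2$. In both cases, outside an event of probability $\delta^2$, one has $\ell'(\xi_i)^4\le Z_i$ for every $i$.

By the convexity of the exponential,
$$
Z\le1+\frac M{U_0}U\le1+\frac{e+N\Lambda/u}{2(1+\Lambda)}U\le1+\frac{2N}uU.
$$
For $x=u/(2N)$ it follows that $xZ\le1/2+U$. Since also $Z\le e^U$,
$$
\E e^{xZ}\le1+x\E Ze^{xZ}\le1+x\sqrt e\,\E e^{2U}\le e^{4x}.
$$
Hence $Pr(\sum_iZ_i>8N)\le e^{-4xN}=\delta^2$.
\endproof

\begin{Lemma}\label{lem:multi}
For each $r>0$, it is likely that
$$
\sup_{h\in H\cap rD}\left|P_N\ell'(\xi)h-\E\ell'(\xi)h\right|\le CL\frac{w(r)+r\sqrt u}{\sqrt N}.
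$$
\end{Lemma}
\proof Consider the process $Z_h=\IND_{\Omega_0}N^{-1/2}\sum_i\eps_i\ell'(\xi_i)h(X_i)$, which is linear in $h$. We claim that $\|Z_h\|_{\psi_2}\lesssim\|h\|_{\psi_2}$. Let $\|h\|_{\psi_2}=1$.

For $2\le p\le N$, use $|\ell'(\xi_i)h(X_i)|\le\ell'(\xi_i)^2+h^2(X_i)$ and the contraction principle, conditionally on the sample. Together with the inequalities of Khintchine and Bernstein, this gives
$$
\sqrt N\|Z_h\|_{L_p}\le\Bigl\|\IND_{\Omega_0}\sum_i\eps_i\ell'(\xi_i)^2\Bigr\|_{L_p}+\Bigl\|\sum_i\eps_ih^2(X_i)\Bigr\|_{L_p}\lesssim\sqrt{pN}+p\lesssim\sqrt{pN}.
$$
For $p>N$, the Cauchy--Schwarz inequality gives $|Z_h|\le2(\sum_ih^2(X_i))^{1/2}$, and the $L_p$ norm of the latter is $\lesssim\sqrt{N+p}\lesssim\sqrt p$. This proves the claim.

By (F2) with $x=\sqrt{2u}$ and Lemma \ref{lem:fourth}, the required bound is likely for the symmetrized process. Finally, $\ell'(\xi)^4\le1+\xi^2$, so $\|\ell'(\xi)h\|_{L_2}\le\|\ell'(\xi)\|_{L_4}\|h\|_{L_4}\lesssim Lr$, and (F3) applies.
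\endproof

\subsection{Exclusion of large distances}
Beyond the noise level the loss has too little curvature to be useful, but its linear growth is enough. This is the reason that $\gamma$ need not depend on $r_Q$.

\begin{Lemma}\label{lem:large}
Let $r_0=7/(\eps\kappa)$. If $r\ge r_0$ and $w(r)\le\zeta r\sqrt N$, it is likely that $\|\hat f-f^*\|_{L_2}<r$.
\end{Lemma}
\proof Work on the intersection of $\Omega_0$, the event in (F1), and $\{|J|\le2\eta^2N\}$. Let $h\in H$ have norm $r$. Since $\ell(x)\ge|x|-1$ everywhere and $\ell\le1$ on $[-1,1]$, the $i$-th excess loss is at least $|h(X_i)|-3$ when $i\notin J$. When $i\in J$ it is at least $-|\ell'(\xi_i)h(X_i)|$, by convexity. By H\"older's inequality,
$$
\frac1N\sum_{i\in J}|\ell'(\xi_i)h(X_i)|\le(2\eta^2)^{1/4}\cdot8^{1/4}\cdot2r=\frac{\eps\kappa r}5.
$$
Therefore $P_N{\cal L}_h\ge0.99\eps\kappa r-3-\eps\kappa r/5>0$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:subgaussian}.} By Lemma \ref{lem:large} we may assume that $r<r_0$. Write
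$$
{\cal L}_h=\ell'(\xi)h(X)+{\cal Q}_h,\qquad{\cal Q}_h=\int_\xi^{\xi+h(X)}(\ell'(x)-\ell'(\xi))\,dx\ge0.
$$
If $|\xi|\le1$, strong convexity gives ${\cal Q}_h\ge(\alpha/8)\min\{h^2(X),1\}$. By (F1) and the bound on $|J|$, it is likely that every $h\in H$ of norm $r$ satisfies
$$
P_N{\cal Q}_h\ge\frac{\eps\alpha}{16}\min\{\kappa^2r^2,1\}\ge c(L)\frac{r^2}K.
$$
Since $f^*$ minimizes the risk in a convex class, $\E\ell'(\xi)h\ge0$. Differentiation under the expectation is justified here by $|\ell'(x)|\le1+|x|$. Thus, by Lemma \ref{lem:multi}, it is likely that $P_N\ell'(\xi)h\ge-CLc_3r^2/(\eta K)$ on $H\cap rD$. If $c_3$ is small enough, $P_N{\cal L}_h>0$ for every $h\in H$ of norm $r$.
\endproof

\section{Proofs of the main results}\label{sec:main}
From here on we work in the gaussian model, where $L$ and all the constants of Section \ref{sec:upper} are absolute. The constant $\zeta$ in Definition \ref{def:fixed} is the one in (F1).

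The function $w_t$ is concave, and by optimality $\sqrt N\rho_t(s)/s$ is a supergradient of $w_t$ at $\rho_t(s)$. Supergradients of a concave function decrease, and therefore
\begin{equation}\label{eq:rho}
\frac{\rho_t(s)}s\mbox{ is nonincreasing},\qquad w_t(2r)-w_t(r)\le\frac{r\sqrt N\rho_t(s)}s\ \mbox{ for }r\ge\rho_t(s).
\end{equation}

\subsection{An arbitrary convex set: the upper bound}
We need the following comparison; see \cite[Theorem II.1 and (21)]{TOH}. Let $\mathbb X$ be the matrix with rows $X_1,\dots,X_N$, and let $z\in\R^N$ and $G\in\R^n$ be independent standard gaussian vectors.

\begin{Theorem}\label{thm:cgmt}
Let $H'\subset\R^n$ be compact, let $V\subset\R^N$ be compact and convex, and let $\Psi:V\to\R$ be continuous and convex. Put
\begin{align*}
{\cal P}(H')&=\min_{h\in H'}\max_{y\in V}\bigl(\inr{y,\mathbb Xh}-\Psi(y)\bigr),\\
{\cal A}(H')&=\min_{h\in H'}\max_{y\in V}\bigl(\|h\|_2\inr{y,z}-\|y\|_2\inr{G,h}-\Psi(y)\bigr).
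\end{align*}
For every $x\in\R$, $Pr({\cal P}(H')<x)\le2Pr({\cal A}(H')\le x)$. If $H'$ is convex, then also $Pr({\cal P}(H')>x)\le2Pr({\cal A}(H')\ge x)$.
\end{Theorem}

\noindent{\bf Proof of Theorem \ref{thm:general}, Part 1.} Normalize as in \eqref{eq:normal}, and put $H=T-t^*$ and $w=w_{t^*}$. For a large absolute constant $B$, let
$$
r=B\max\{r_Q(t^*),r_G(t^*,K\eta)\}.
$$
We may assume that $r$ is finite, and then $w(r)\le\zeta r\sqrt N$. If $r>1$, Lemma \ref{lem:large} shows that the error is likely to be at most $r_0r$. Assume therefore that $r\le1$. By \eqref{eq:rho} and the choice of $r$,
\begin{equation}\label{eq:E}
\sqrt N\bigl(w(2r)-w(r)\bigr)+r\sqrt{Nu}\lesssim E,\qquad\mbox{where }E=\frac{Nr^2}{BK}.
\end{equation}
Condition on a realization of $(W_i)$ for which $\Omega_0$ holds and $|J|\le N/100$.

\medskip\noindent{\it Step 1: a dual description.} Let $\Phi(v)=\sum_i\ell(W_i-v_i)$, so that $S(h)=\Phi(\mathbb Xh)$. Since $|\ell'(x+x')|\le|\ell'(x)|+1+|x'|$, we have $\|\nabla\Phi(v)\|_2\le8\sqrt N$ whenever $\|v\|_2\le5\sqrt N$. The convex conjugate $\Phi^*$ is continuous on its domain, which is $[-\gamma^\alpha,\gamma^\alpha]^N$, or $\R^N$ if $\gamma=\infty$. Let $V$ be the intersection of that domain with $8\sqrt NB_2^N$, and define
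$$
\Theta(v,\omega)=\max_{y\in V}\bigl(\inr{y,v}-\omega\|y\|_2-\Phi^*(y)\bigr),\qquad v\in\R^N,\ \omega\in\R.
$$
This function is convex, nonincreasing in $\omega$, and $8\sqrt N$-Lipschitz in each variable. Moreover, $\Theta(v,0)\le\Phi(v)$, with equality when $\|v\|_2\le5\sqrt N$. By the minimax theorem, for $\omega\ge0$,
\begin{equation}\label{eq:inf}
\Theta(v,\omega)=\min_{\|e\|_2\le\omega}\Theta(v+e,0).
\end{equation}
Fix $\omega=w(r)\le r\sqrt N/100$ and set $\phi(x)=\E\Theta(xz,\omega)$. Jensen's inequality gives $\phi(0)\le\phi(x)$ for every $x$.

\medskip\noindent{\it Step 2: the growth of $\phi$.} We claim that
\begin{equation}\label{eq:growth}
\phi(2r)-\phi(r)\ge c\,Nr^2/K.
\end{equation}
As $N$ is large and $Pr(1/2\le|g|\le1)>0.29$, with probability at least $1/2$ one has $\|z\|_2\le2\sqrt N$ and $|\{i:1/2\le|z_i|\le1\}|\ge N/4$. Fix such a $z$.

Let $e$ and $e'$ attain the minimum in \eqref{eq:inf} at $0$ and at $2rz$, and put $v=e$ and $v'=2rz+e'$. Both $v$ and $v'$ have norm at most $5\sqrt N$. Each of $e,e'$ has at most $N/100$ coordinates larger than $r/10$ in absolute value. Hence there are at least $N/5$ indices $i$ for which
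$$
|W_i|\le1,\qquad|v_i|,|v_i'|\le3,\qquad|v_i-v_i'|\ge4r/5.
$$
Use strong convexity on $[-4,4]$ for these indices and convexity for the others:
$$
\Theta(rz,\omega)\le\Phi\Bigl(\frac{v+v'}2\Bigr)\le\frac{\Theta(0,\omega)+\Theta(2rz,\omega)}2-c'\alpha Nr^2.
$$
For every other $z$, the inequality between the outer expressions holds without the last term, since $\Theta$ is convex. Taking expectations and using $\phi(0)\le\phi(2r)$ proves \eqref{eq:growth}.

\medskip\noindent{\it Step 3: exclusion.} Let $H_1=H\cap rB_2^n$ and $H_2=\{h\in H:\|h\|_2=2r\}$. If $H_2$ is empty, the error is less than $2r$. Otherwise apply Theorem \ref{thm:cgmt} with $\Psi=\Phi^*$, noting that
$$
{\cal P}(H')=\min_{h\in H'}\Theta(\mathbb Xh,0),\qquad{\cal A}(H')=\min_{h\in H'}\Theta(\|h\|_2z,\inr{G,h}).
$$
By gaussian concentration it is likely that, for both $x=r$ and $x=2r$,
$$
|\Theta(xz,\omega)-\phi(x)|\le16x\sqrt{Nu},\qquad\Bigl|\sup_{h\in H\cap xB_2^n}\inr{G,h}-w(x)\Bigr|\le2x\sqrt u.
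$$
On that event, \eqref{eq:E} gives ${\cal A}(H_2)\ge\phi(2r)-CE$. Choosing the $h\in H_1$ that maximizes $\inr{G,h}$, and using the convexity of $x\mapsto\Theta(xz,\omega)$, we also obtain
$$
{\cal A}(H_1)\le\max\{\Theta(0,\omega),\Theta(rz,\omega)\}+CE\le\phi(r)+C'E.
$$
For large enough $B$, \eqref{eq:growth} and Theorem \ref{thm:cgmt} show that ${\cal P}(H_2)>{\cal P}(H_1)$ is likely. By (F1), it is also likely that $\|\mathbb Xh\|_2\le2\sqrt N$ on $H_1$. When both occur,
$$
\min_{H_2}S\ge{\cal P}(H_2)>{\cal P}(H_1)=\min_{H_1}S.
$$
If $S$ had a minimizer in $H$ of norm at least $2r$, the segment joining it to a minimizer in $H_1$ would meet $H_2$ at a point where $S\le\min_{H_1}S$. This is impossible, so $\|\hat t-t^*\|_2<2r$.
\endproof

\subsection{An arbitrary convex set: the lower bound}
{\bf Proof of Theorem \ref{thm:general}, Part 2.} Take $W$ from Theorem \ref{thm:comparison}, and set
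$$
\lambda=\kappa_1K,\qquad s=\lambda\sigma,\qquad\kappa_3=\min\{\kappa_1/4,\kappa_2\},\qquad r=\kappa_3r^*.
$$
Let $c_4>1/\kappa_3$. Then $\lambda\ge1$, and \eqref{eq:range} and $r^*\ge K\sigma\sqrt{u/N}$ give
$$
r>r_Q(t),\qquad\sigma\sqrt{u/N}\le r\le\kappa_2\sigma/\sqrt{\log(e\lambda)}.
$$
If $t^*\in T$ and $\|t^*-t\|_2\le2r$, then $w_{t^*}(r)\le w_t(3r)\le r\sqrt N$. It suffices to find such a $t^*$ with
\begin{equation}\label{eq:proj}
Pr\bigl(\|\Pi_{T-t^*}(sG/\sqrt N)\|_2\ge r\bigr)\ge2e^{-u/2}.
\end{equation}
Indeed, by Theorem \ref{thm:comparison} the error then exceeds $r/2$ with probability at least $e^{-3u/4}>\delta$.

If $r^*=\rho_t(K\sigma)$, then \eqref{eq:rho} gives $\rho_t(s)\ge\kappa_1r^*\ge\max\{4r,s\sqrt{u/N}\}$. Since $u\ge c_0$, \eqref{eq:chatterjee} yields \eqref{eq:proj} for $t^*=t$.

Otherwise $r^*=K\sigma\sqrt{u/N}$, and $r\sqrt N/s\le\sqrt u/4$. Because $2r\le{\rm diam}(T)/4$, there is $t'\in T$ with $\|t'-t\|_2=2r$. For any test between the laws of $t+sG/\sqrt N$ and $t'+sG/\sqrt N$, the two error probabilities add up to at least $2Pr(g\ge r\sqrt N/s)$. The projection of an observation onto $T$ cannot be at distance less than $r$ from both $t$ and $t'$. Hence, for one of $t^*\in\{t,t'\}$, the probability in \eqref{eq:proj} is at least $Pr(g\ge\sqrt u/4)\ge2e^{-u/2}$.
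\endproof

\subsection{Linear regression}
{\bf Proof of Theorem \ref{thm:linear}.} Put $k=n+u$, and let $\eps^*$ be the minimum in the statement. Here $w(r)\le r\sqrt n$, so Theorem \ref{thm:subgaussian} gives ${\cal E}(\ell_{\alpha,\gamma})\lesssim K\sqrt{k/N}$.

Next, let $\ell(t)=|t|$. By homogeneity, assume that $\|W\|_{L_2}=1$. The symmetry of $W$ and Jensen's inequality imply that for every $v\in\R$,
$$
\E(|W-v|-|W|)=\E(|v|-|W|)_+\ge(|v|-1)_+.
$$
Let $r=4\log^{-1/2}(N/k)$, which is at most $1$ if $c_1$ is small. When $\|h\|_2=r$,
$$
\E{\cal L}_h\ge Pr(|g|\ge2/r)\ge ce^{-4/r^2}=c(k/N)^{1/4}.
$$
Since $|{\cal L}_h-{\cal L}_{h'}|\le|\inr{X,h-h'}|$, (F2) applies to $\sqrt N(P_N{\cal L}_h-\E{\cal L}_h)$. Thus, with probability at least $1-\delta$, $|P_N{\cal L}_h-\E{\cal L}_h|\le C\sqrt{k/N}$ on $rB_2^n$. For small $c_1$ it follows that $P_N{\cal L}_h>0$ whenever $\|h\|_2=r$, and ${\cal E}(|\cdot|)\le r$. This completes the upper bound.

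For the lower bound, fix any loss. With $\kappa_3$ as above, set $\lambda=4\kappa_3\eps^*\sqrt{N/k}$. Then $\lambda\le\kappa_1K$ and $e\lambda\le N/k$.

If $\lambda<4$ then $\eps^*\lesssim\sqrt{k/N}$. In that case take $W$ to be standard gaussian. By the classical minimax bound, no procedure has error smaller than $c\sqrt{k/N}$ with probability $1-\delta$ for every $t^*\in\R^n$; see \cite[Theorems A$'$ and B]{LM}.

If $\lambda\ge4$, take $W$ from Theorem \ref{thm:comparison} and let
$$
r=\kappa_3\eps^*\sigma=\frac{\lambda\sigma}4\sqrt{\frac kN}.
$$
All the hypotheses of that theorem hold. Since $\Pi_H$ is the identity, the probability on its right side is $Pr(\|G\|_2\ge\sqrt k/4)$. This is at least $1/2$ when $n\ge u$, and at least $Pr(|g|\ge\sqrt{u/8})$ when $n<u$. In both cases it exceeds $2e^{-u/2}$. Therefore $Pr(\|\hat t-t^*\|_2>r/2)\ge e^{-3u/4}>\delta$, and ${\cal E}(\ell)\ge\kappa_3\eps^*/2$.
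\endproof

\begin{Remark}
Higher moments do not lower the price. Theorem \ref{thm:linear} remains true, with constants that depend on $p$, if $\|W\|_{L_2}$ is replaced throughout by $\|W\|_{L_p}$ for a fixed $2\le p<\infty$. The upper bounds use only $\|W\|_{L_2}\le\sigma$. In Section \ref{sec:lower}, take $A=e^{\Lambda/(50p)}$ and, for a steep loss, $Pr(W\ne0)=a^{-p}$. The probability of exactly $m$ outliers is then at least $\exp(-m(p\log a+1))\ge e^{-u/8}$ once $K\ge C(p)$, and the rest of the argument is unchanged.
\end{Remark}

\end{document}
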